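# THE PRICE OF NOT KNOWING THE LOAD IN ROBUST TRUSS TOPOLOGY DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the optimal worst-case compliance of a truss under an ellipsoid of loads centered at the origin with the worst-case compliance attainable when the load is revealed before the truss is designed. For a ground structure with $m$ bars, known results bound the ratio by $O(\ln m)$. We prove the bound $O(w^2)$, where $w$ is the treewidth of the ground structure, and give examples with ratio of order at least $w$. Consequently, when nodal positions and supports are arbitrary, the ratio is bounded on a subgraph-closed class of graphs if and only if the treewidth is. For a square or cubic grid of side $N$ with one fixed face, one material, and all pair connections, we prove the bound $O(\ln\ln N)$. The treewidth bound comes from a general theorem on the semidefinite relaxation of convex quadratic maximization over concentric ellipsoids, in which only the constraints have to be sparse.

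**Key words.** truss topology design, robustness, adaptivity gap, semidefinite relaxation, treewidth

**AMS subject classifications.** 90C22, 90C20, 74P05, 05C83

## 1. Introduction.

Ben-Tal and Nemirovski [5] proposed designing a truss against an ellipsoid of loads, so that the engineer need not guess which scenarios matter. Such a truss may be expensive for two reasons. The ellipsoid may contain a load which is hard to carry, or its loads may each be easy to carry but call for different bars. We ask how large the second effect can be. *How much more material is needed by an engineer who does not know the load than by one who is told it in advance?* We call this factor the *gap*.

Comparisons of this kind are familiar in robust linear optimization [4, 6]. In structural design, Kočvara [9] generates dangerous scenarios iteratively, and Mohagheghian [11] measures the strength gained from load-dependent self-stress at fixed bar sizes. We know of no study of the gap itself.

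The gap turns out to be the ratio between a semidefinite relaxation and a nonconvex quadratic program. The theorem of Nemirovski, Roos, and Terlaky [12] therefore bounds it by $2\ln(2m)$ for $m$ tentative bars, and this order is sharp for general constraints. For statically determinate ground structures, Nesterov's theorem [13] gives $\pi/2$.

We remove the dependence on $m$ for structures of bounded treewidth, such as towers and bridges of bounded cross section and any length. For grids we replace the logarithm by an iterated logarithm. Treewidth is known to control quadratic programs and the rank of their relaxations when the objective shares the sparsity pattern [7, 10], and sparse objectives over a box are treated in [2]. Those results do not apply here, because an ellipsoid of loads may couple all the nodes.

Section 2 defines the gap and states the results. Sections 3 and 4 prove the treewidth bound, section 5 constructs trusses with a large gap, and section 6 treats grids. Section 7 gives a further application and lists what remains open.

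## 2. The gap of a robust design problem.

**2.1. Trusses and scenarios.** A *ground structure* consists of distinct nodes $v\in\mathbb R^D$, $D\in\{2,3\}$, subspaces $R_v\subset\mathbb R^D$ of allowed displacements, and a graph of $m$ tentative bars. For $x\in\prod_vR_v=\mathbb R^n$, the strain of the bar $i=\{u,v\}$ is

$$b_i^Tx=\frac{(x_u-x_v)^T(u-v)}{|u-v|^2}.$$

The Young modulus and the total volume are normalized to 1. A truss is thus a vector $t\ge0$ with $\sum_it_i=1$, and its stiffness matrix is $A(t)=\sum_it_ib_ib_i^T$. As in [5], all ground structures are assumed *well posed*: $\sum_ib_ib_i^T\succ0$. The compliance under a load $f$ is

$$c_f(t)=\sup_x\,[2f^Tx-x^TA(t)x],$$

so that $c_f(t)\le\tau$ if and only if $ff^T\preceq\tau A(t)$.

Let $M=\{Qe:|e|\le1\}$, where $Q\ne0$ is an $n\times q$ matrix, and put

$$c_{\rm rob}=\min_t\sup_{f\in M}c_f(t),\qquad c_k=\sup_{f_1,\dots,f_k\in M}\ \min_t\ \max_{l\le k}c_{f_l}(t).$$

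The first quantity is the optimal value of the problem in [5]. The second is the optimal value for the most demanding list of $k$ scenarios. The *gap* is $c_{\rm rob}/c_1$. Compliance is inversely proportional to volume, so the gap is also a ratio of volumes. It compares optimal values only: a truss designed for one scenario need not itself be robust.

For example, join one free node in the plane to three fixed nodes by unit bars at angles of $120^\circ$, and let $M$ be the unit disk. Lemma 2.1 below gives $c_{\rm rob}=2$ and $c_1=4/3$. Not knowing the load costs 50% more material.

We write $\langle A,B\rangle=\operatorname{Tr}(AB)$ and use $|\cdot|$ for the Euclidean norm of any array. Each $O(1)$ is a positive absolute constant.

**2.2. Quadratic reformulation.** Put $C=QQ^T$.

LEMMA 2.1. *One has*

$$c_{\rm rob}=\max\{\langle C,Z\rangle: Z\succeq0,\ b_i^TZb_i\le1\ \forall i\},\tag{2.1}$$

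$$c_1=\max\{x^TCx: |b_i^Tx|\le1\ \forall i\},\tag{2.2}$$

*and $c_1\le c_k\le\min\{kc_1,c_{\rm rob}\}$. Every $n\times k$ matrix $X$ satisfies*

$$|Q^TX|^2\le c_k\max_i|X^Tb_i|^2.\tag{2.3}$$

*Proof.* The worst-case compliance of $t$ is at most $\tau$ exactly when $C\preceq\tau A(t)$. Hence $c_{\rm rob}=\min\{\sum_i\lambda_i:\lambda\ge0,\ A(\lambda)\succeq C\}$. This program and its dual (2.1) are strictly feasible, which proves (2.1).

For each column $x_l$ of $X$, choose $f_l\in M$ with $f_l^Tx_l=|Q^Tx_l|$. If $t$ is optimal for these scenarios, then $|Q^TX|^2\le c_k\sum_lx_l^TA(t)x_l$. This gives (2.3) and the inequality $\ge$ in (2.2).

Conversely, linear programming duality represents any $f\ne0$ as $\sum_is_ib_i$ with

$$\sigma:=\sum_i|s_i|=\max\{f^Tx:|b_i^Tx|\le1\ \forall i\}.$$

For $t_i=|s_i|/\sigma$, the Cauchy inequality gives $ff^T\preceq\sigma^2A(t)$, and (2.2) follows. Averaging $k$ single-load optimal trusses shows that $c_k\le kc_1$. The other inequalities are immediate. □

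**2.3. Main results.** A *tree decomposition* of a finite set is a tree whose vertices carry subsets, called *bags*, such that the bags containing any given element form a nonempty subtree. A graph has *treewidth* at most $w$ if its vertex set has a tree decomposition in which every bag has at most $w+1$ elements and every edge lies in a bag. For instance, a tower with $s$ nodes per level, whose bars stay within a level or join adjacent levels, has treewidth less than $2s$.

THEOREM 2.2. *Let $C,B_1,\dots,B_m$ be positive semidefinite $n\times n$ matrices with $\sum_iB_i\succ0$. Suppose that $\{1,\dots,n\}$ has a tree decomposition with bags of size at most $d$ such that each form $x^TB_ix$ involves only the variables of one bag. Put*

$$\mathrm{Opt}=\max\{x^TCx:x^TB_ix\le1\ \forall i\},$$

$$\mathrm{SDP}=\max\{\langle C,Z\rangle:Z\succeq0,\ \langle B_i,Z\rangle\le1\ \forall i\}.$$

*Then $\mathrm{SDP}\le O(1)d^2\,\mathrm{Opt}$. In particular, on a ground structure of treewidth $w$, every $Q$ satisfies*

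$$c_{\rm rob}\le O(1)w^2c_1.$$

The last statement follows from Lemma 2.1. Replace each node in each bag by its degrees of freedom, so that $d\le3(w+1)$.

Growth with $w$ cannot be avoided.

THEOREM 2.3. *For every $q\ge1$ there are a 2D ground structure and a $q$-dimensional ellipsoid with $c_{\rm rob}\ge(q/2)c_1$. The graph is planar, has maximum degree at most 3, and has treewidth at most $q+4$. The structure uses roller supports and bars of very different lengths.*

COROLLARY 2.4. *Fix $k\ge1$ and a class of graphs closed under taking subgraphs. Consider all ground structures with graphs in this class, with arbitrary nodal positions and supports, and all $Q$. The ratios $c_{\rm rob}/c_k$ are bounded if and only if the class has bounded treewidth.*

Grids with all pair connections, such as the console in [5, section 7], have large treewidth. For them the geometry gives a different improvement.

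THEOREM 2.5. *Let the nodal set be $\{0,\dots,N\}^D$, $N\ge3$. Let the nodes with first coordinate 0 be fixed and the others free. Suppose that the tentative bars include all pairs of nodes in a common unit cell. Then, for all $Q$ and $k\ge1$,*

$$c_{\rm rob}\le O(1)\Big(1+\frac{\ln\ln N}{k}\Big)c_k.$$

Thus $\lceil\ln\ln N\rceil$ suitable scenarios determine the robust optimal value up to a constant factor.

Both upper bounds follow a classical scheme from the theory of Grothendieck's inequality (see [15]): split a Gaussian vector into a bounded part and a small remainder. The difficulty is that strains cannot be clipped bar by bar, since they must come from one displacement.

## 3. Elimination and invariant ellipsoids.

**3.1. Elimination along the tree.** In the setting of Theorem 2.2, join two indices when they share a bag. The resulting graph is chordal, and its cliques have size at most $d$. We can therefore number the indices so that the earlier neighbors of each $j$ form a clique $S_j$ (see [17]).

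Put $J_j=S_j\cup\{j\}$. Then $|J_j|\le d$, and every bag lies in some $J_j$. If $S_j$ is empty, we call $j$ a *root*. Otherwise its *parent* is $p(j)=\max S_j$, and $S_j\subset J_{p(j)}$. Terms involving $S_j$ or $p(j)$ are zero for a root.

A symmetric matrix indexed by a subset of the indices is also regarded as a quadratic form on $\mathbb R^n$. A *family* $H=(H_j)$ consists of one symmetric matrix on each $J_j$. For families we write $\langle H,W\rangle=\sum_j\langle H_j,W_j\rangle$.

Fix a family $\Lambda$ with $\Lambda_j\succ0$ on $J_j$. For $j=n,\dots,1$ define

$$P_j=\Lambda_j+\sum_{p(l)=j}P_l^-,\qquad P_j^-=T_j^TP_jT_j.$$

Here $T_j:\mathbb R^{S_j}\to\mathbb R^{J_j}$ appends the $j$th coordinate which minimizes the form $P_j$. Completing the square gives

$$P_j=P_j^-+a_ja_j^T,\qquad a_j^TT_j=0,\qquad (a_j)_j\ne0,$$

with $a_j\in\mathbb R^{J_j}$. Summing over $j$, we get

$$L:=\sum_j\Lambda_j=\sum_ja_ja_j^T.\tag{3.1}$$

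We also let $T_j$ act on $\mathbb R^{J_{p(j)}}$, by first restricting to $S_j$. A family $W$ is *invariant* if

$$Y_j:=W_j-T_jW_{p(j)}T_j^T\succeq0\quad\text{for all }j.$$

When all $W_j\succ0$, this implies that $T_j$ maps the ellipsoid $\{x:x^TW_{p(j)}^{-1}x\le1\}$ into $\{x:x^TW_j^{-1}x\le1\}$. The correspondence $W\mapsto Y$ is a linear bijection.

For any family $H$, define

$$K_j=H_j+\sum_{p(l)=j}K_l^-,\qquad K_j^-=T_j^TK_jT_j.\tag{3.2}$$

Substituting the definition of $Y_j$ gives

$$\langle H,W\rangle=\langle K,Y\rangle,\qquad\text{and in particular}\qquad\langle\Lambda,W\rangle=\langle P,Y\rangle.\tag{3.3}$$

**3.2. An estimate via geometric means.** For $P\succ0$ and $K\succeq0$, the *geometric mean* $P\#K$ is the unique $G\succeq0$ with $GP^{-1}G=K$. As an operation on quadratic forms, it does not depend on the coordinates, and $I\#K=K^{1/2}$. Operator monotonicity of the square root gives the standard property [3] that, for symmetric $F$,

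$$\begin{pmatrix}P&F\\F&K\end{pmatrix}\succeq0\quad\Longrightarrow\quad F\preceq P\#K.\tag{3.4}$$

The block matrix is positive semidefinite when $F=P\#K$.

LEMMA 3.1. *Let $0\preceq K'\preceq K\preceq P$ be matrices of order at most $d$, with $P\succ0$. Put $H=K-K'$ and $X=P\#K-P\#K'$. Then $H\preceq2dX$. If $H\succ0$, then $X\succ0$ and $\operatorname{Tr}(X^{-1}H)\le2d$.*

*Proof.* We may take $P=I$. With $G=K^{1/2}$ and $G'=(K')^{1/2}$, we have $X\succeq0$ and $H=XG+G'X$. Thus $Xx=0$ implies $x^THx=0$. If $H\succ0$, it follows that $X\succ0$ and

$$\operatorname{Tr}(X^{-1}H)=\operatorname{Tr}(G+G')\le2d,$$

whence $H\preceq2dX$. In general, apply this to $(1-\eta)K+\eta I$ and $(1-\eta)K'$, and let $\eta\to0$. □

The next lemma implies $\sum_jH_j\preceq6d^2L$. That consequence is an analogue, for sparse elimination, of the matrix-weighted Carleson embedding theorem of Culiuc and Treil [8], whose constant is also of order $d^2$. We need the following finer form.

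LEMMA 3.2. *Let $H_j\succ0$, and suppose that the matrices (3.2) satisfy $K_j\preceq P_j$ for all $j$. Then there are $X_j\succ0$ on $J_j$ such that*

$$\operatorname{Tr}(X_j^{-1}H_j)\le2d,\qquad\sum_jX_j\preceq3dL.$$

*Proof.* Put

$$G_j=P_j\#K_j,\qquad F_j=P_j^-\#K_j^-,\qquad X_j=G_j-P_j\#(K_j-H_j).$$

Lemma 3.1 gives $X_j\succ0$ and the trace bound. Add the positive semidefinite matrices

$$\begin{pmatrix}\Lambda_j&0\\0&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}P_l^-&F_l\\F_l&K_l^-\end{pmatrix},\quad p(l)=j,$$

and apply (3.4). The result is

$$X_j\preceq G_j-\sum_{p(l)=j}F_l.\tag{3.5}$$

We claim that

$$G_j\preceq F_j+(2d+1)a_ja_j^T.\tag{3.6}$$

For a root, this follows from $G_j\preceq P_j=a_ja_j^T$. Otherwise use the coordinates $z=x_{S_j}$ and $\omega=a_j^Tx$ on $\mathbb R^{J_j}$. In these coordinates,

$$P_j=\begin{pmatrix}P_j^-&0\\0&1\end{pmatrix},\qquad G_j=\begin{pmatrix}G'&s\\s^T&\gamma\end{pmatrix},\qquad\gamma\le1,$$

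and the upper left block of $K_j$ is $K_j^-$. The equation $G_jP_j^{-1}G_j=K_j$ gives

$$G'(P_j^-)^{-1}G'=K_j^--ss^T.$$

Hence $G'=P_j^-\#(K_j^--ss^T)$, and Lemma 3.1 yields $G'\preceq F_j-ss^T/(2d)$. Consequently,

$$x^TG_jx\le z^TF_jz-\frac{(s^Tz)^2}{2d}+2\omega s^Tz+\omega^2\le z^TF_jz+(2d+1)\omega^2,$$

which is (3.6). Substitute (3.6) into (3.5) and sum over $j$. The $F_j$ cancel, and (3.1) completes the proof. □

**3.3. Existence of an inexpensive invariant family.** Fix an $n\times n$ matrix $Z\succ0$, and let $Z_j$ be its principal submatrix on $J_j$.

LEMMA 3.3. *There is a family $W$ with*

$$Y_j\succ0,\qquad\operatorname{Tr}(W_j^{-1}Z_j)<1\quad\forall j,\qquad\langle\Lambda,W\rangle<7d^2\langle L,Z\rangle.$$

*Proof.* Put $\kappa=6d^2\langle L,Z\rangle$. The invariant families with $\langle\Lambda,W\rangle\le\kappa$ form a convex set $\mathcal A$, which is compact by (3.3). The families with $W_j\succ0$ and $\operatorname{Tr}(W_j^{-1}Z_j)\le1$ for all $j$ form a convex set $\mathcal B$. It is closed, because its members satisfy $W_j\succeq Z_j$.

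Suppose that these sets are disjoint. Then some family $H$ satisfies

$$\max_{W\in\mathcal A}\langle H,W\rangle<\inf_{W\in\mathcal B}\langle H,W\rangle.\tag{3.7}$$

Adding positive semidefinite matrices preserves $\mathcal B$, so all $H_j\succeq0$. Adding small multiples of the identity to the $H_j$ preserves (3.7), so we may assume $H_j\succ0$.

Scale $H$ so that $K_j\preceq P_j$ for all $j$ and $x^TK_lx=x^TP_lx=\kappa$ for some $l$ and $x$. The family with $Y_l=xx^T$ and all other $Y_j=0$ lies in $\mathcal A$. By (3.3), the left side of (3.7) is at least $\kappa$.

Now take the $X_j$ of Lemma 3.2. The family $W_j=\langle X_j,Z_j\rangle X_j^{-1}$ lies in $\mathcal B$, and

$$\langle H,W\rangle\le2d\sum_j\langle X_j,Z_j\rangle\le\kappa.$$

This contradicts (3.7). Take a family in $\mathcal A\cap\mathcal B$ and add a small multiple of the identity to each $Y_j$. All the required inequalities then hold strictly. □

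## 4. Proof of Theorem 2.2.

**4.1. Selection of the weights.** Lemma 3.3 bounds the ellipsoids only on average. We now enlarge $\Lambda$ so that each one is bounded. Changing $\Lambda$ changes the maps $T_j$, so we use a fixed point.

LEMMA 4.1. *Let $Z\succ0$, and let $\Lambda_j^0\succ0$ satisfy $\sum_j\langle\Lambda_j^0,Z_j\rangle\le1$. There are a family $\Lambda$ and a positive definite family $W$, invariant for this $\Lambda$, such that, with $\mu_j=a_j^TZa_j$,*

(a) $\sum_j\mu_j\le3$;

(b) $\operatorname{Tr}(W_j^{-1}Z_j)\le1$ *and* $W_j\preceq21d^2Z_j$;

(c) $\Lambda_j\succeq\Lambda_j^0+\frac13\big(\sum_{p(l)=j}\mu_l\big)W_j^{-1}$.

*Proof.* Let $\mathcal D$ be the compact convex set of positive semidefinite families $\Delta$ with $\sum_j\langle\Delta_j,Z_j\rangle\le1$. For $\theta=(\Delta,\Gamma)\in\mathcal D^2$, put $\Lambda=\Lambda^0+\Delta+\Gamma$. The corresponding $T_j$ and $\mu_j$ depend continuously on $\theta$, and (a) holds by (3.1).

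Let $\mathcal W(\theta)$ be the set of families satisfying

$$Y_j\succ0,\qquad\operatorname{Tr}(W_j^{-1}Z_j)<1\quad\forall j,\qquad\langle\Lambda,W\rangle<21d^2.$$

This set is convex, and it is nonempty by Lemma 3.3. Each of its members belongs to $\mathcal W(\theta')$ for all $\theta'$ near $\theta$. A partition of unity therefore gives a continuous selection $W(\theta)\in\mathcal W(\theta)$.

Assign to $\theta$ all pairs $(\Delta',\Gamma')$ such that $\Delta'$ maximizes $\langle\,\cdot\,,W(\theta)\rangle$ on $\mathcal D$ and

$$\Gamma_j'=\frac13\Big(\sum_{p(l)=j}\mu_l\Big)W_j(\theta)^{-1}.$$

By (a) and the trace bound, $\Gamma'\in\mathcal D$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem. At that point (c) holds, and every $\Delta'\in\mathcal D$ satisfies

$$\langle\Delta',W\rangle\le\langle\Delta,W\rangle\le\langle\Lambda,W\rangle<21d^2.$$

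Taking $\Delta'$ with the single nonzero member $xx^T/(x^TZ_jx)$ completes (b). □

**4.2. Truncation of a Gaussian vector.**

PROPOSITION 4.2. *Let $Z$ and $\Lambda^0$ be as in Lemma 4.1, let $g\sim\mathcal N(0,Z)$, and let $\rho>0$. There is a measurable decomposition $g=y+h$ such that*

$$y_{J_j}y_{J_j}^T\preceq21d^2\rho^2Z_j\quad\forall j,\qquad\mathbf E\sum_jh^T\Lambda_j^0h\le\frac{15}\rho.$$

*Proof.* Take $\Lambda$ and $W$ from Lemma 4.1, and write $\|x\|_j^2=x_{J_j}^TW_j^{-1}x_{J_j}$. We define $y_1,\dots,y_n$ in turn. At step $j$, let $\hat y\in\mathbb R^{J_j}$ agree with $y$ on $S_j$ and satisfy $a_j^T\hat y=a_j^Tg$. Set

$$y_{J_j}=\begin{cases}\hat y&\text{if }\|\hat y\|_j\le\rho,\\T_jy_{S_j}&\text{otherwise.}\end{cases}$$

Neither choice changes earlier coordinates. Invariance and induction give $\|y\|_j\le\rho$ for all $j$. Together with (b), this proves the first assertion.

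Let $\Omega_j$ be the event that the second case occurs, and put $h=g-y$. Then $a_j^Th=1_{\Omega_j}a_j^Tg$. By (3.1) and (a),

$$\mathbf E\,h^TLh=\sum_j\mathbf E\big[1_{\Omega_j}(a_j^Tg)^2\big]\le3.\tag{4.1}$$

The vector $g_{J_j}-\hat y$ agrees with $h$ on $S_j$ and is annihilated by $a_j^T$, so it equals $T_jh_{S_j}$. On $\Omega_j$ we therefore have $\rho<\|g\|_j+\|h\|_{p(j)}$. Since $\mathbf E\|g\|_j^2\le1$, properties (a), (c) and inequality (4.1) give

$$\sum_j\mu_j\mathbf P(\Omega_j)\le\frac2{\rho^2}\Big(3+\mathbf E\sum_j\mu_j\|h\|_{p(j)}^2\Big)\le\frac2{\rho^2}\big(3+3\,\mathbf E\,h^TLh\big)\le\frac{24}{\rho^2}.$$

Return to the equality in (4.1). Using $\mathbf E(a_j^Tg)^4=3\mu_j^2$ and the Cauchy inequality twice, we obtain

$$\mathbf E\,h^TLh\le\sqrt3\sum_j\mu_j\sqrt{\mathbf P(\Omega_j)}\le\frac{\sqrt{3\cdot3\cdot24}}\rho<\frac{15}\rho.$$

Since $L\succeq\sum_j\Lambda_j^0$, the proof is complete. □

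**4.3. Conclusion of the proof.** We may assume $C\ne0$ and normalize $\mathrm{SDP}=1$. By duality, there is $\lambda\ge0$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_iB_i\succeq C$.

Let $Z\succ0$ satisfy $\langle B_i,Z\rangle<1$ for all $i$. Assign each $\lambda_iB_i$ to a set $J_j$ containing its variables, and add a small multiple of the identity on each $J_j$. This produces a family $\Lambda^0$ as in Lemma 4.1 with $\sum_j\Lambda_j^0\succeq C$.

Proposition 4.2 with $\rho=60$ gives

$$y^TB_iy\le\beta:=75600\,d^2\quad\forall i,\qquad\mathbf E\,h^TCh\le\tfrac14.$$

Hence

$$\sqrt{\langle C,Z\rangle}\le\sqrt{\mathbf E\,y^TCy}+\sqrt{\mathbf E\,h^TCh}\le\sqrt{\beta\,\mathrm{Opt}}+\tfrac12.$$

Letting $\langle C,Z\rangle\to1$ gives $1\le4\beta\,\mathrm{Opt}$. □

*Remark 4.1.* A demanding scenario can be found without computing the fixed point. In the truss case, take $Z$ as above with $\zeta=\langle C,Z\rangle\ge1/2$, and draw the load $f=Cg/|Q^Tg|\in M$. For every truss $t$ we have $(f^Ty)^2\le\beta c_f(t)$. Also,

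$$\mathbf E\big[|Q^Tg|\,f^Ty\big]=\mathbf E\,g^TCy\ge\zeta-\tfrac12\sqrt\zeta.$$

The Cauchy inequality gives $\mathbf E\min_tc_f(t)\ge(\sqrt\zeta-\frac12)^2/\beta$. Thus one random load attains the bound of Theorem 2.2 in expectation.

## 5. Trusses with a large gap.

**5.1. Proof of Theorem 2.3.** We build a small linkage which transmits many linear forms of $q$ input displacements to long bars. A *roller* is a node restricted to horizontal motion, and its *value* is its displacement. Fixed nodes have value 0. The linkage has two kinds of elements.

A *link* is a nonvertical bar joining a roller to a roller or to a fixed node. It is unstrained exactly when its ends have equal values.

A *gate* is a free node joined to three rollers by bars of slopes $0$, $1$, and $\alpha\notin\{0,1\}$. If the free node moves by $(\xi_1,\xi_2)$, the three bars are unstrained exactly when the rollers have values $\xi_1$, $\xi_1+\xi_2$, and $\xi_1+\alpha\xi_2$. Thus the first two values $z,z'$ are arbitrary, they determine $\xi$, and the third value is $(1-\alpha)z+\alpha z'$.

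We grow paths numbered $0,\dots,q$. Initially path 0 is one fixed node, and path $i\ge1$ is one roller, the $i$th *input*. There are two operations.

1. *Step $(i,\alpha)$*, for $1\le i\le q$. Add a gate with three new rollers. Link the first to the end of path $i-1$ and the second to the end of path $i$. The first and third rollers become the new ends of these two paths.
2. *Readout.* Extend path $q$ by a link to a new roller. Join that roller to a new fixed node by a horizontal *anchor bar* of length 1.

Draw the paths as parallel lines, with the operations in chronological order and the anchor bars beyond path $q$. This shows that the graph is planar and has maximum degree at most 3. For each operation, take as a bag the $q+1$ current ends and the at most four new nodes. This gives treewidth at most $q+4$.

Suppose that all links and gates are unstrained, and let $z_0=0,z_1,\dots,z_q$ be the values at the ends. Step $(i,\alpha)$ replaces $z_i$ by $(1-\alpha)z_{i-1}+\alpha z_i$, and step $(i,1/\alpha)$ undoes this. For $s\in\mathbb R^q$, put

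$$\alpha_i=\frac{s_i}{1-s_{i+1}-\dots-s_q}.$$

Outside finitely many hyperplanes, these numbers are defined and differ from 0 and 1. Since $\alpha_i\prod_{l>i}(1-\alpha_l)=s_i$, the steps $(1,\alpha_1),\dots,(q,\alpha_q)$ bring the value $s^Tz$ to the end of path $q$. Perform a readout, and then undo these steps in reverse order.

Do this for every $s$ in a finite subset $\Sigma$ of the unit ball which avoids those hyperplanes and satisfies

$$\max_{s\in\Sigma}|s^Tz|\ge0.9|z|\quad\forall z\in\mathbb R^q.$$

The displacements leaving all links and gates unstrained are exactly $x=\Theta z$, where $z$ is the vector of inputs and $\Theta$ is linear. The anchor bars then have strains $\pm s^Tz$, $s\in\Sigma$. In particular, the structure is well posed.

To place the nodes, translate each gate together with its rollers generically, and place the remaining path nodes generically. The nodes are then distinct and no link is vertical. Shrink this configuration by a small factor $\eta$, and attach the anchor bars. Shrinking divides the vectors $b_i$ of the links and gates by $\eta$, while those of the anchor bars do not depend on $\eta$.

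Let $Q^Tx$ be the vector of inputs. The matrix $Z=\Theta\Theta^T$ is feasible in (2.1), so $c_{\rm rob}\ge q$. As $\eta\downarrow0$, the compact feasible sets in (2.2) decrease to

$$\{\Theta z:|s^Tz|\le1\ \forall s\in\Sigma\}.$$

On this set $|Q^Tx|^2\le0.9^{-2}<2$. Hence $c_1\le2$ for small $\eta$. □

**5.2. Proof of Corollary 2.4.** Bounded treewidth suffices by Theorem 2.2. For the converse, we use the theorem of Robertson and Seymour [16]: the graphs not containing a given planar graph as a minor have bounded treewidth. A graph with a minor of maximum degree at most 3 contains a subdivision of that minor. Thus a subgraph-closed class of unbounded treewidth contains, for every $q$, a subdivision of the graph just constructed.

The construction works on any such subdivision. Make all added nodes rollers, so that a subdivided link becomes a chain of links. On a subdivided gate bar or anchor bar, the edge at the free or fixed node takes over the role of the original bar, and the other edges become links. The same argument gives a gap of at least $q/2$, so $c_{\rm rob}/c_k\ge q/(2k)$. For $D=3$, confine the nodes and their displacements to a plane. □

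## 6. Grids: Proof of Theorem 2.5.

We pass to continuous displacements and truncate them where a maximal function is large. This idea is standard in the calculus of variations [1]. The iterated logarithm arises because the maximal function at a point involves only $O(\ln N)$ scales.

**6.1. Displacement fields.** A *field* is a Lipschitz map $u$ from a box in $\mathbb R^D$ to matrices with $D$ rows. Its strain $\varepsilon(u)$ is the array of the symmetrized gradients of its columns. We identify a matrix $X$ with $n$ rows with nodal values which vanish on the wall $p_1=0$. We use three operations.

*Restriction.* Let $u$ be a field on $[0,N]^D$ vanishing on the wall, with nodal values $X$. If $|\varepsilon(u)|\le K$ a.e., then $|X^Tb_i|\le K$ for all bars. Indeed, for almost every pair of endpoints, the strain of a segment with unit direction $\tau$ is the mean of $\tau^T\varepsilon(u)\tau$ along it. Continuity extends the bound to all pairs. For a random field, Fubini's theorem and Fatou's lemma show in the same way that $\mathbf E|\varepsilon(u)|^2\le K^2$ a.e. implies $\mathbf E|X^Tb_i|^2\le K^2$.

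*Interpolation.* If $|X^Tb_i|\le1$ for all bars, then the piecewise linear interpolant on the standard triangulation of the grid has strain at most $O(1)$. This holds because a quadratic form is determined by its values on the edge vectors of a simplex, and only finitely many shapes occur.

*Reflection* (after Nitsche [14]). For a face with equation $p_a=0$, let $\Phi_s$ multiply the $a$th coordinate by $-s$, and put

$$(\mathcal Ru)(p)=3\Phi_1u(\Phi_1p)-2\Phi_2u(\Phi_2p).$$

This field on the other side of the face agrees with $u$ on the face, and

$$\varepsilon(\mathcal Ru)(p)=3\Phi_1\varepsilon(u)(\Phi_1p)\Phi_1-2\Phi_2\varepsilon(u)(\Phi_2p)\Phi_2.\tag{6.1}$$

Other faces are handled by translation.

Let $XX^T$ be optimal in (2.1). Interpolate $X$, extend successively by reflection across the faces other than the wall, and extend by zero across the wall. We obtain a field $U$ on

$$\Pi=[-3N,3N/2]\times[-N/2,3N/2]^{D-1}$$

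with $|\varepsilon(U)|\le K_0=O(1)$. On any unit ball, $\varepsilon(U)$ takes at most $O(1)$ values outside a null set.

Let $\Xi$ have $k$ columns and independent standard Gaussian entries, and put $u=U\Xi/\sqrt k$.

**6.2. The maximal strain.** Let $\phi=|\varepsilon(u)|$ on $\Pi$ and $\phi=0$ elsewhere. Let $\phi^*(p)$ be the supremum of the means of $\phi$ over balls centered at $p$.

LEMMA 6.1. *For every $\eta>0$ there is $K(\eta)$ such that $\lambda^2=K(\eta)(1+k^{-1}\ln\ln N)$ satisfies*

$$\mathbf E\big[\phi^*(p)^2\,1_{\{\phi^*(p)>\lambda\}}\big]\le\eta\quad\forall p\in\Pi.$$

*Proof.* For almost every $p$, the variable $k\phi(p)^2/K_0^2$ is a nonnegative combination of $\chi_k^2$ variables with total weight at most 1. Jensen's inequality gives

$$\mathbf E\exp\big(k\phi(p)^2/(4K_0^2)\big)\le2^{k/2},$$

and the same bound for the mean of $\phi$ over any ball.

The value $\phi^*(p)$ is at most $2^D$ times the largest of $\ell=O(1)\ln N$ variables obeying this bound. These are the values of $\phi$ on the unit ball about $p$ and its means over the balls of radii $2^j$, $1\le2^j\le2\operatorname{diam}\Pi$.

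Put $K_1=2^{D+1}K_0$ and $\sigma=\phi^*(p)^2/K_1^2$. Then $\mathbf Ee^{k\sigma}\le\ell2^{k/2}$. Since $\sigma1_{\{\sigma>\sigma_0\}}\le2e^{k\sigma-k\sigma_0/2}$, the expectation in the lemma is at most

$$2K_1^2\,\ell\,2^{k/2}\exp\big(-k\lambda^2/(2K_1^2)\big).$$

This is at most $\eta$ when $K(\eta)$ is large enough. □

**6.3. Truncation.** Put $\Pi_0=[-2N,N]\times[0,N]^{D-1}$. Its $N/2$-neighborhood lies in $\Pi$.

LEMMA 6.2. *For every $\lambda>0$ there is a field $v$ on $\Pi_0$, depending measurably on $\Xi$, such that a.e.*

$$|\varepsilon(v)|\le O(1)\lambda,\qquad|\varepsilon(u-v)|\le O(1)\phi^*1_{\{\phi^*>\lambda\}}.$$

*Proof.* The function $\phi^*$ is lower semicontinuous in $(p,\Xi)$, and $\phi\le\phi^*$ a.e. If the closed set $\mathcal G=\{p\in\Pi:\phi^*(p)\le\lambda\}$ is empty, take $v=0$. Otherwise put

$$\delta(p)=\frac{N\operatorname{dist}(p,\mathcal G)}{2\operatorname{diam}\Pi},\qquad v(p)=\int u(p+\delta(p)z)\psi(z)\,dz,$$

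where $\psi$ is a fixed smooth radial probability density supported in the unit ball. Since $\delta\le N/2$, this defines a Lipschitz field on $\Pi_0$, measurable in $\Xi$. On $\mathcal G$ we have $v=u$, so $\varepsilon(v)=\varepsilon(u)$ a.e. there, and both bounds hold.

Off $\mathcal G$, each column satisfies, for almost every $p$,

$$\partial_bv_a=\int(\partial_bu_a)\psi\,dz+r_a\,\partial_b\delta,\qquad r_a=\int\sum_c(\partial_cu_a)z_c\psi\,dz,$$

where derivatives of $u$ are evaluated at $p+\delta(p)z$. Because $\psi$ is radial, $z\psi(z)$ is the gradient of a smooth compactly supported function. Two integrations by parts therefore give

$$\int\sum_c(\partial_au_c)z_c\psi\,dz=\int(\operatorname{div}u)z_a\psi\,dz.$$

It follows that

$$r=\int\big[2\varepsilon(u)z-(\operatorname{Tr}\varepsilon(u))z\big]\psi\,dz.$$

Thus $|\varepsilon(v)(p)|$ is at most $O(1)$ times the mean of $\phi$ over the ball of radius $\delta(p)$ about $p$. That ball lies in a ball of radius $O(1)\delta(p)$ centered in $\mathcal G$. Hence $|\varepsilon(v)(p)|\le O(1)\lambda$. The second bound follows because $\phi^*>\lambda$ off $\mathcal G$. □

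**6.4. Conclusion of the proof.** It remains to restore the support condition. For a field $v$ on $\Pi_0$, put $\mathcal Pv=v-\mathcal Rv$ on $[0,N]^D$, where $\mathcal R$ reflects from the side $p_1\le0$. Then $\mathcal Pv$ vanishes on the wall. Since $u=0$ for $p_1\le0$, we have

$$u=\mathcal Pu=\mathcal Pv+\mathcal P(u-v).$$

Take $\lambda$ from Lemma 6.1 and $v$ from Lemma 6.2. Restricting to the nodes and using (6.1), we obtain $X\Xi/\sqrt k=X'+X''$ with

$$|X'^Tb_i|\le O(1)\lambda,\qquad\mathbf E|X''^Tb_i|^2\le O(1)\eta\quad\forall i.$$

Choose the absolute constant $\eta$ so that the last bound is at most $1/4$. Then $4\mathbf E[X''X''^T]$ is feasible in (2.1), so $\mathbf E|Q^TX''|^2\le c_{\rm rob}/4$. Applying (2.3) to $X'$ gives

$$\sqrt{c_{\rm rob}}=\big(\mathbf E|Q^TX\Xi|^2/k\big)^{1/2}\le O(1)\lambda\sqrt{c_k}+\tfrac12\sqrt{c_{\rm rob}}.$$

Thus $c_{\rm rob}\le O(1)\lambda^2c_k$. □

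## 7. Concluding remarks.

Theorem 2.2 also applies when the sparsity lies in the loads. Let

$$M=\{Qe:e^TB_ie\le1\ \forall i\},$$

where the $B_i$ satisfy the assumptions of that theorem. For example, bounds on the magnitudes of forces along a deck, and on the differences of consecutive magnitudes, give $d=2$. On an arbitrary ground structure, consider the semidefinite program

$$\min_{t,\ \lambda\ge0}\Big\{\sum_i\lambda_i:\begin{pmatrix}\sum_i\lambda_iB_i&Q^T\\Q&A(t)\end{pmatrix}\succeq0\Big\},$$

where $t$ ranges over trusses. If $t$ has finite worst-case compliance, the matrix inequality reads $\sum_i\lambda_iB_i\succeq C:=Q^TA(t)^+Q$, with $A(t)^+$ the pseudoinverse. Otherwise it is infeasible. Theorem 2.2, applied to this generally dense $C$, shows that the program produces a truss whose worst-case compliance is within a factor $O(1)d^2$ of the optimum, whatever the number of constraints.

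Corollary 2.4 settles which subgraph-closed classes have a bounded gap, but we have not shown that either upper bound is sharp. The largest gap at treewidth $w$ lies between constant multiples of $w$ and $w^2$. For the grids of Theorem 2.5, we have no lower bound which grows with $N$. Finally, we have not optimized the constants, and the improvement over $2\ln(2m)$ is asymptotic.
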